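# The Price of Allocating by Divergences in Best Fair Intervention Identification

Claude

*Autonomous unpublished manuscript*

## Abstract

The algorithm of Gao and Feng for finding the best fair intervention divides its budget according to pairwise divergences between the $K$ arms. We ask whether any choice of divergences can give a near-optimal allocation. We determine the worst-case factor lost in variance by the best rule that sees every divergence among at most $r$ arms. The factor is $\Theta(1+K/r^2)$ for revenue, and also for fairness when the arms do not read the sensitive attribute. When they may read it, the factor for fairness at tolerance $\mathcal E$ is $\Theta(K/(1+r\mathcal E))$ for $r\le\sqrt K$, and the loss disappears at the sharp threshold $r=\sqrt{K\log(K/\mathcal E^2)}$. We deduce that the error exponent of their algorithm can be a factor $\Omega(K)$ below that of a fixed design.

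## 1 Introduction

A platform comparing several prediction algorithms need not test them equally often, because importance sampling lets the samples of one algorithm evaluate the others. To benefit, the platform must know which candidates are covered by the rest and which need traffic of their own.

Sen et al. (2017) make this decision from a matrix $M_{ij}$ of divergences between arms. Gao and Feng (2021) add a fairness constraint and matrices $D_{ij}$ for it. Their Constraint Successive Rejection algorithm (CSR) allocates samples by a linear program built from these matrices. One could try to improve it with better divergences, a better program, or divergences among triples of arms. We study all these options at once by asking *how many arms must be compared at a time to allocate the budget well*.

Our contributions are as follows. We show that in the worst case all pairwise divergences together improve on uniform allocation by only a constant factor. Comparing order $\sqrt K$ arms at a time is necessary and sufficient for revenue. For fairness, the answer depends on one edge of the causal graph. If the sensitive attribute is not a parent of the intervened node, fairness behaves like revenue. Otherwise more arms must be compared, and we find the threshold with its leading constant. With unequal costs, even comparing $K/2$ arms at a time does not help. Finally, we turn the variance loss into a lower bound on the probability of error.

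## 2 Related Work

Our benchmark is the minimax variance of mixture importance sampling (Veach and Guibas, 1995). Lattimore et al. (2016) used this criterion for causal bandits, and He and Owen (2014) optimize mixture weights by convex programming. Eldowa et al. (2024) improve regret bounds by replacing the largest pairwise divergence with a capacity of the whole policy set. Recent methods compute allocations from joint information about all arms (Abouei et al., 2026; Dragazis et al., 2026). These works analyze particular procedures. We know of no earlier result on the best allocation obtainable from divergences of a given order. Divergences among several distributions go back to Györfi and Nemetz (1978), and Kolchinsky and Tracey (2017) bound mixture entropy by pairwise ones.

The closest mathematical work is approximate inclusion–exclusion. Linial and Nisan (1990) showed that, for $r\le\sqrt K$, the intersections of at most $r$ out of $K$ sets determine the size of the union within a factor $\Theta(K/r^2)$. Larger $r$ is treated by Kahn et al. (1996), Buhrman et al. (1999) and Bogdanov et al. (2019). We borrow their duality between polynomials and moment matching, and our Lemmas 1 and 2 are variants of their estimates. Our task needs further arguments because its output is an allocation and its objective involves arbitrary likelihood ratios and signed contrasts. We also use the classical representation of weighted sampling by exponential clocks (Gordon, 1983).

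## 3 Problem Statement

We use the model of Gao and Feng. The sensitive attribute $S\in\{s,s'\}$ has no parents, and we take its values to be equally likely. Arm $k\in[K]$ sets the mechanism $P_k(V\mid pa(V))$ of a node $V$. The outcome is $Y\in[0,1]$.

Let $Z$ consist of $V$, the children of $S$, and the parents of these nodes other than $S$. The *action* $(k,g)$ pulls arm $k$ on a subject with $S=g$, and $p_{k,g}$ denotes the resulting law of $Z$. These laws have a common finite support. Actions change only mechanisms of nodes in $Z$, so they share the unknown law of $Y$ given $Z$. We call $(p_{k,g})$ an *instance*. Every such family is realized by the graph $S\to V\to Y$.

### 3.1 Fairness Definition

Put $p_k=(p_{k,s}+p_{k,s'})/2$, $d_k=p_{k,s}-p_{k,s'}$ and $\theta(z)=\mathbb E[Y\mid Z=z]$. The revenue and the fairness gap are
$$\mu_k=\sum_z p_k(z)\theta(z),\qquad \zeta_k=\sum_z d_k(z)\theta(z).$$
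By Equation (1) of Gao and Feng, their two counterfactual gaps equal $\pm\zeta_k$. Thus arm $k$ is fair if $|\zeta_k|<\mathcal E$.

An instance is *nontrivial* if $\max_k\|d_k\|_1\ge2\mathcal E$. Otherwise all arms are fair for every $\theta$. An instance is *blind* if $d_k/p_k$ does not depend on $k$. This holds whenever $S\notin pa(V)$, as in the HEPAR-II experiment of Gao and Feng. Their synthetic experiment has $S\in pa(V)$.

### 3.2 Budget Constraint

A *design* $\nu$ is a distribution on the $2K$ actions. A pull without recruitment counts half toward each group. Write $\nu_k=\nu_{k,s}+\nu_{k,s'}$ and $p_\nu=\sum_{k,g}\nu_{k,g}p_{k,g}$. A design is *balanced* if $\nu_{k,s}=\nu_{k,s'}$ for all $k$. All pulls cost the same, except in Theorem 3, where a bound on the average cost restricts the designs.

### 3.3 Objective

From $T$ independent draws under $\nu$, estimate
$$\hat\zeta_k=\frac1T\sum_{t=1}^T\Big(Y_t-\frac12\Big)\frac{d_k(Z_t)}{p_\nu(Z_t)},$$
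and estimate $\mu_k-\frac12$ by using $p_k$ in place of $d_k$. These estimators are unbiased, with variances at most $\Phi^F_k/(4T)$ and $\Phi^Y_k/(4T)$, where
$$\Phi^F_k(\nu)=\sum_z\frac{d_k(z)^2}{p_\nu(z)},\qquad \Phi^Y_k(\nu)=\sum_z\frac{p_k(z)^2}{p_\nu(z)}.$$
For Bernoulli$(1/2)$ outcomes, the Fisher information for $\theta(z)$ is $4Tp_\nu(z)$, so no unbiased estimator does better.

For either criterion let $\Phi=\max_k\Phi_k$ and $\Phi_*=\min_\nu\Phi(\nu)$. The linear program of CSR is a surrogate for this worst-arm variance. By Bernstein's inequality, for all sufficiently small $\Delta>0$,
$$\mathbb P\Big(\max_k|\hat\zeta_k-\zeta_k|\ge\Delta\Big)\le2K\exp\big(-T\Delta^2/\Phi^F(\nu)\big).\tag{1}$$

**Definition 1 (Divergence table).** The *order-$r$ table* of an instance lists the numbers
$$\sum_z\phi\big((p_{k,g}(z))_{k\in I,\ g\in\{s,s'\}}\big)$$
for every set $I$ of at most $r$ arms and every function $\phi$ satisfying $\phi(tx)=t\phi(x)$ for $t>0$.

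The order-2 table contains every $f$-divergence between two actions. It also determines the matrices of CSR, since
$$e^{M_{ij}}=\frac12\sum_{z,g}p_{i,g}\,e^{p_{i,g}/p_{j,g}},\qquad e^{D^{s,s'}_{ij}}=2\sum_zp_i\,e^{|d_i|/p_{j,s'}}.$$

**Definition 2 (Price).** An *order-$r$ rule* maps order-$r$ tables to designs. The price of order $r$ is
$$\Pi=\inf_{\text{rules}}\ \sup_{\text{instances}}\ \frac{\Phi(\text{design chosen by the rule})}{\Phi_*}.$$
We write $\Pi_Y$ for $\Phi^Y$ over all instances, $\Pi_F$ for $\Phi^F$ over nontrivial instances, and $\Pi_F^{\rm blind}$ for $\Phi^F$ over nontrivial blind instances.

The uniform design satisfies $p_{\rm unif}\ge p_\nu/(2K)$ for every $\nu$, so each price lies in $[1,2K]$. Randomizing a rule does not lower its expected loss, because $\Phi$ is convex.

## 4 Main Result

Throughout, $1\le r<K$ and $0<\mathcal E\le1/32$. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences.

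### 4.1 Algorithm

Given a table, our rule chooses the design with the smallest worst-case ratio $\Phi(\nu)/\Phi_*$ over the instances in the class that have this table. We make no claim about its running time.

To analyze it, fix $z$ and give each arm an exponential clock whose rate is that arm's contribution to $p_\nu(z)$. Then $1/p_\nu(z)$ is the probability that a given clock rings first, divided by its rate. We replace the indicator of ringing first by a nonnegative polynomial $q$ of the clock's rank, with $q(0)=1$. If $\deg q<r$, the resulting upper bound on the variance can be read from the table.

### 4.2 Theoretical Result

**Theorem 1 (Revenue and blind fairness).** Both $\Pi_Y$ and $\Pi_F^{\rm blind}$ lie between $c(1+K/r^2)$ and $18(1+12K/r^2)$.

**Theorem 2 (General fairness).** Let
$$H=\frac{K}{r\mathcal E}\,e^{-r^2/(2K)},\qquad \xi=1+\frac r{\sqrt K}+\frac{r^4}{K^3}.$$
Then
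$$c\min\{K,He^{-C\xi}\}\ \le\ \Pi_F\ \le\ \min\Big\{2K,\ \big(1+\sqrt{He^{C\xi}}\big)^2\Big\}.\tag{2}$$
In particular:

1. If $r\le\sqrt K$, then $\Pi_F=\Theta\big(K/(1+r\mathcal E)\big)$.
2. Let $K\to\infty$ with $\log(1/\mathcal E)=o(K)$, and let $r=\lfloor\vartheta\sqrt{K\log(K/\mathcal E^2)}\rfloor$ for fixed $\vartheta>0$. Then $\Pi_F\to\infty$ if $\vartheta<1$, and $\Pi_F\to1$ if $\vartheta>1$.

**Proof Sketch:** By the minimax theorem, it suffices to control weighted averages of the arms' variances. Each rank belongs to exactly one clock, so averaging bounds the loss by a norm of $q$. This is the $\ell_1$ norm in Theorem 1 and the $\ell_2$ norm in Theorem 2. For the lower bounds, we build $K$ instances with the same table. In instance $k$, one value of $V$ is produced almost only by arm $k$. Every rule gives some arm at most a fraction $1/K$ of the budget. ∎

**Remark 1.** At $r=2$ all three prices are $\Theta(K)$. At $r\approx\sqrt K$ the price for blind instances is bounded, while allowing the edge $S\to V$ raises it to $\Theta(\min\{K,\sqrt K/\mathcal E\})$.

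The upper bounds depend on the assumption of equal costs.

**Theorem 3 (Unequal costs).** Restrict both the rule and the benchmark by a bound on the average cost. The supremum of each of the three prices over such constraints lies between $K-r-1$ and $2K$.

We now turn to the probability of error. Call a possibly adaptive algorithm *$r$-limited* if, whenever $|\zeta_k|>\mathcal E$ for all $k$, its expected arm frequencies converge as $T\to\infty$ to a vector determined by the order-$r$ table. Its estimators are unrestricted.

CSR, with any fixed tie-breaking rule, is 2-limited. It removes no arm until some arm is certified fair, and the proof of Theorem 2 of Gao and Feng shows that this has probability $o(1)$ when all $|\zeta_k|>\mathcal E$. Until then, every phase solves the same linear program.

**Theorem 4 (Probability of error).** Let $r\le\sqrt K/2$. For every $r$-limited algorithm there is a blind instance with the following property. For every sufficiently small $\Delta>0$ there are two outcome laws, one with no fair arm and one with exactly one, both with $\min_k\big||\zeta_k|-\mathcal E\big|\ge\Delta$, such that:

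1. For all large $T$, under at least one of the two laws the algorithm errs with probability at least
$$\frac14\exp\Big(-C\,\frac{r^2}{K}\cdot\frac{T\Delta^2}{\mathcal E^2}\Big).$$
2. Sampling from a design that minimizes $\Phi^F$ and accepting the arms with $|\hat\zeta_k|<\mathcal E$ errs under either law with probability at most $2K\exp\big(-T\Delta^2/(256\mathcal E^2)\big)$.

In this instance $V$ has no parents. The better design can therefore be computed by convex programming from the partial knowledge that CSR already assumes. All proofs are in Appendix A.

## 5 Conclusion

We have determined how much is lost by summarizing the overlap between interventions through divergences. Pairwise summaries can lose a factor of order $K$, whichever divergences are used. The order of comparison needed to avoid the loss depends on whether the interventions read the sensitive attribute. Efficient rules attaining our upper bounds, and the price under a prescribed cost vector, remain to be found.

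## A Proofs

### A.1 Polynomials and Moment Matching

For $L>0$ and an integer $N\ge1$, define the Fejér polynomial by $F_{L,N}(L\sin^2\varphi)=\big(\sin N\varphi/(N\sin\varphi)\big)^2$. It has degree $N-1$, and
$$F_{L,N}(0)=1,\qquad 0\le F_{L,N}(m)\le\min\{1,L/(N^2m)\}\quad(0<m\le L).\tag{3}$$

For $1\le r\le n$, let
$$\omega(n,r)=\min\Big\{\sum_{m=1}^{n-1}f(m)^2:\ \deg f<r,\ f(0)=1\Big\}.$$

**Lemma 1.** We have $\omega(n,r)\le(e^{r^2/n}-1)^{-1}\le n/r^2$. If $r\le L/2$, then $\omega(L+1,r)\ge\exp(-r^2/L-r^4/L^3)$.

*Proof.* The discrete Chebyshev polynomials $t_j$ are orthogonal on $\{0,\dots,n-1\}$ and satisfy (Szegő, 1975, §2.8)
$$|t_j(0)|=\prod_{i=1}^j(n-i),\qquad \|t_j\|^2=\frac n{2j+1}\prod_{i=1}^j(n^2-i^2).$$
Put $\rho_j=\prod_{i=0}^{j-1}\frac{n-1-i}{n+i}$. Then $t_j(0)^2/\|t_j\|^2=\rho_j-\rho_{j+1}$. Expanding $f$ in this basis and applying Cauchy–Schwarz shows that the minimum of $\sum_{m=0}^{n-1}f(m)^2$ is $1/(1-\rho_r)$. Hence $\omega(n,r)=\rho_r/(1-\rho_r)$.

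With $x_i=(2i+1)/(2n-1)$, we have $\log(1/\rho_r)=\sum_{i<r}\log\frac{1+x_i}{1-x_i}$. Each term is at least $2x_i$, and is at most $2x_i+x_i^3$ when $x_i\le1/2$. Both claims follow from $\sum_{i<r}(2i+1)=r^2$ and $\sum_{i<r}(2i+1)^3\le2r^4$. ∎

Call two distributions *matched* if their first $r$ moments agree.

**Lemma 2.**

(a) For $r<L$ there are matched distributions $\beta^\pm$ on $\{0,\dots,L\}$ with $\beta^-(0)=0$, whose common mean $\bar m\ge1$ satisfies
$$\frac{\beta^+(0)}{\bar m}\ge\exp\Big(-\frac{r^2}{2L}-C\Big(1+\frac r{\sqrt L}+\frac{r^4}{L^3}\Big)\Big).$$

(b) For $r\le\sqrt K/2$ there are an integer $h\ge K/(8r^2)$ and matched distributions $\beta^\pm$ on $\{0\}\cup\{h,\dots,K-1\}$ with $\beta^-(0)=0$, $\beta^+(0)\ge c$ and $h\le\bar m\le Ch$.

*Proof.* (a) Let $\epsilon$ be the minimum of $\max_{1\le m\le L}|q(m)|/m$ over polynomials with $\deg q\le r$ and $q(0)=1$, where $m$ ranges over integers. This maximum is a norm on polynomials of degree at most $r$, and evaluation at $0$ has dual norm $1/\epsilon$. By Hahn–Banach there is a function $\psi$ such that
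$$q(0)=\sum_{m=1}^L\psi(m)q(m)\quad\text{whenever }\deg q\le r,\qquad\sum_{m=1}^Lm|\psi(m)|=1/\epsilon.$$
Write $\psi=\psi_+-\psi_-$ for its positive and negative parts. The measures $\delta_0+\psi_-$ and $\psi_+$ have equal mass and equal first $r$ moments. Normalize them to obtain $\beta^+$ and $\beta^-$. Then $\beta^+(0)/\bar m=1/\sum_m m\psi_+(m)\ge\epsilon$.

It remains to bound $\epsilon$. Let $q$ attain the minimum. Its difference of order $r+1$ vanishes, so
$$1\le\epsilon\sum_{m=1}^{r+1}m\binom{r+1}m=\epsilon(r+1)2^r\le\epsilon4^r.$$
This suffices if $r>L/4$ or $L<100$.

Otherwise put $N=\lceil\sqrt L\rceil$ and $r'=r+2N-1\le\min\{L/2,\ r+3\sqrt L\}$. The polynomial $qF_{L,N}^2$ has degree below $r'$, equals $1$ at $0$, and has absolute value at most $\epsilon/m$ at $m=1,\dots,L$. Thus $2\epsilon^2\ge\omega(L+1,r')$, and Lemma 1 gives the claim.

(b) Apply (a) with $L=r^2+1$. This gives $\beta^+(0)\ge c\bar m\ge c$, and hence $\bar m\le1/c$. Multiply both random variables by $h=\lfloor(K-1)/L\rfloor$. Since $L\le2r^2\le K/2$, we have $h\ge(K-1)/(2L)\ge K/(8r^2)$. ∎

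### A.2 Exponential Clocks

Take $n$ independent exponential clocks with rates $w_i>0$, and put $w=\sum_iw_i$. Let $R_i$ count the clocks that ring before clock $i$. Let $w_{(m)}$ be the rate of the clock with $R_i=m$. Note that $\mathbb P(R_i=0)=w_i/w$.

**Lemma 3.**

(a) If $\deg q<r$, then $\mathbb Eq(R_i)$ is a sum of scale-invariant functions, each depending on $w_i$ and at most $r-1$ other rates.

(b) For every $m$, $\mathbb Ew_{(m)}\le\mathbb Ew_{(0)}=\sum_iw_i^2/w$.

*Proof.* (a) Expand $q(R_i)$ in the binomial coefficients $\binom{R_i}l$ with $l<r$. The expectation of $\binom{R_i}l$ is the sum, over sets $J$ of $l$ other clocks, of the probability that all clocks in $J$ ring before $i$.

(b) The first two clocks are $i$ and $j$, in that order, with probability $w_iw_j/(w(w-w_i))$. Therefore
$$\mathbb E[w_{(0)}-w_{(1)}]=\sum_{i<j}\frac{w_iw_j}w(w_i-w_j)\Big(\frac1{w-w_i}-\frac1{w-w_j}\Big)\ge0.$$
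Condition on the first $m$ clocks and use memorylessness to get $\mathbb Ew_{(m+1)}\le\mathbb Ew_{(m)}$. ∎

We write $\Phi(\nu;P)$ and $\Phi_*(P)$ when the instance $P$ needs to be named.

**Lemma 4.** Let $\mathcal C$ be a set of instances. Suppose that for every $Q\in\mathcal C$ and every strictly positive probability vector $\lambda$ on $[K]$, some design $\nu$ satisfies
$$\sum_k\lambda_k\sup_{P\in\mathcal C}\Phi_k(\nu;P)\le\Lambda\,\Phi_*(Q).$$
Then a single design satisfies $\Phi(\nu;P)\le\Lambda\,\Phi_*(P)$ for all $P\in\mathcal C$.

*Proof.* Each $\Phi_k(\cdot\,;P)$ is convex and continuous on the simplex. By compactness we may assume that $\mathcal C$ is finite. Choose $Q$ minimizing $\Phi_*$ over $\mathcal C$, and put $G_k=\max_P\Phi_k(\cdot\,;P)$. The minimax theorem and continuity in $\lambda$ give
$$\min_\nu\max_kG_k(\nu)=\sup_{\lambda>0}\min_\nu\sum_k\lambda_kG_k(\nu)\le\Lambda\,\Phi_*(Q).\qquad∎$$

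### A.3 Upper Bounds

Let $\mathcal C$ consist of all instances in the relevant class that have a given table. Fix $Q$ and $\lambda$ as in Lemma 4, and let $\nu^*$ be optimal for $Q$.

**Upper bound in Theorem 1.** Both criteria have the form $\Phi_k=\sum_z\chi\,p_k^2/p_\nu$, with $\chi=1$ or $\chi=(d_k/p_k)^2$. In both cases $\chi$ does not depend on $k$.

Give arm $k$ a total of $n_k=1+\lfloor K\max\{\lambda_k,\nu_k^*\}\rfloor$ clocks, so that $n=\sum_kn_k\le3K$. Let $\nu$ be the balanced design with $\nu_k=n_k/n$. Then $\nu_k\ge\max\{\lambda_k,\nu_k^*\}/3$. In particular $p_\nu\ge p_{\nu^*}/6$, so $\Phi(\nu;Q)\le6\Phi_*(Q)$.

Let $f$ attain $\omega(n,\lceil r/2\rceil)$ and put $q=f^2$. Then $\deg q<r$, $q\ge0$ and $q(0)=1$. By Lemma 1,
$$\|q\|_1:=\sum_{m=0}^{n-1}q(m)\le1+12K/r^2.$$

At a point $z$ of any instance in $\mathcal C$, give every clock of arm $k$ the rate $p_k(z)$. The total rate is $np_\nu(z)$. For any clock $i$ of arm $k$,
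$$\Phi_k(\nu)=n\sum_z\chi\,p_k\,\mathbb P(R_i=0)\le n\sum_z\chi\,p_k\,\mathbb Eq(R_i)=:\bar\Phi_k.$$
By Lemma 3(a), $\bar\Phi_k$ is a sum of table entries, so it is constant on $\mathcal C$. Evaluating it on $Q$ and using Lemma 3(b) gives
$$\begin{aligned}\sum_k\lambda_k\bar\Phi_k&\le3\sum_z\chi\sum_{i=1}^nw_i\,\mathbb Eq(R_i)=3\sum_z\chi\sum_{m=0}^{n-1}q(m)\,\mathbb Ew_{(m)}\\&\le3\|q\|_1\sum_z\chi\,\frac{\sum_k\nu_kp_k^2}{p_\nu}=3\|q\|_1\sum_k\nu_k\Phi_k(\nu;Q)\le18\|q\|_1\Phi_*(Q).\end{aligned}$$
Now apply Lemma 4. ∎

**Upper bound in (2).** Let $q$ have degree below $r$, with $q(0)=1$ and $q\ge0$ on $\{1,\dots,K-1\}$. Put $\tau^2=\sum_{m=1}^{K-1}q(m)^2$. For $\gamma\in(0,1)$, use the design
$$\nu_{k,g}=(1-\gamma)\nu^*_{k,g}+\gamma\lambda_k/2.$$
Give arm $k$ one clock, of rate $w_k=\sum_g\nu_{k,g}p_{k,g}(z)\ge\gamma\lambda_k|d_k(z)|/2$. Then
$$\Phi^F_k(\nu)=\sum_z\frac{d_k^2}{w_k}\mathbb P(R_k=0)\le\sum_z\frac{d_k^2}{w_k}\mathbb Eq(R_k)=:\bar\Phi_k,$$
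and $\bar\Phi_k$ is again constant on $\mathcal C$.

We evaluate it on $Q$. The ranks form a permutation of $\{0,\dots,K-1\}$, so two applications of Cauchy–Schwarz give
$$\begin{aligned}\sum_k\lambda_k\big(\bar\Phi_k-\Phi_k^F(\nu)\big)&\le\frac2\gamma\sum_z\mathbb E\sum_{k:R_k\ge1}|d_k|\,q(R_k)\le\frac{2\tau}\gamma\sum_z\Big(\sum_kd_k^2\Big)^{1/2}\\&\le\frac{2\tau}\gamma\Big(\sum_k\sum_z\frac{d_k^2}{p_{\nu^*}}\Big)^{1/2}\le\frac{2\tau}\gamma\sqrt{K\Phi^F_*}.\end{aligned}$$
Nontriviality gives $\Phi_*^F\ge\max_k\|d_k\|_1^2\ge4\mathcal E^2$. Also $\Phi^F(\nu)\le\Phi^F_*/(1-\gamma)$. So Lemma 4 applies with $\Lambda=(1-\gamma)^{-1}+y/\gamma$, where $y=\tau\sqrt K/\mathcal E$. Optimizing over $\gamma$ yields
$$\Pi_F\le(1+\sqrt y)^2.$$

It remains to choose $q$. Put $t=r/\sqrt K$. If $t\le2$, take $q=F_{K,r}$. By (3), $\tau^2\le2K/r^2$, and hence $y\le CH$.

If $t>2$, put $N=\lceil\sqrt K\rceil$ and $r'=r-N+1\ge(t-1)\sqrt K$. Let $f$ attain $\epsilon^2:=\omega(K,r')$, which is at most $2e^{-(t-1)^2}$ by Lemma 1. Take
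$$q=\frac{(f+\epsilon)F_{K,N}}{1+\epsilon}.$$
Then $\deg q<r$, $q(0)=1$, and $0\le q(m)\le2\epsilon/m$ for $m=1,\dots,K-1$. Thus $\tau\le4e^{-(t-1)^2/2}$ and $y\le4te^tH\le He^{C\xi}$. ∎

### A.4 Lower Bounds

Take a matched pair $\alpha^\pm$ on $\{0,\dots,K-1\}$ and a matched pair $\beta^\pm$ on $\{0,\dots,K\}$. Let $\bar m$ be the mean of $\beta^\pm$. For $A,B\subseteq[K]$ with $A\ne\emptyset$, define
$$W^\pm(A,B)=\frac{\alpha^\pm(|A|-1)}{\binom{K-1}{|A|-1}}\cdot\frac{\beta^\pm(|B|)}{\binom K{|B|}},\qquad W_k(A,B)=\begin{cases}W^+(A,B),&k\in A,\\W^-(A,B),&k\notin A.\end{cases}$$

**Lemma 5.** For $|I|\le r$, the measures $W_k$ and $W^-$ have the same image under $(A,B)\mapsto(A\cap I,B\cap I)$. In particular, $W_k$ has total mass
$$u=\sum_m\alpha^-(m)\frac K{m+1}\in[1,K],$$
and $W_k\{j\in A\}=1$ and $W_k\{j\in B\}=u\bar m/K$ for every $j$.

*Proof.* The two measures differ only on $\{k\in A\}$. There, $W^\pm$ are probability measures under which $A\setminus\{k\}$ and $B$ are independent sets, each uniform given its size, with size laws $\alpha^\pm$ and $\beta^\pm$. The probability that a uniform $m$-set contains a fixed set $J$ is a polynomial in $m$ of degree $|J|$. Moment matching and inclusion–exclusion give the first claim. The remaining claims follow by taking $|I|\le1$ and computing under $W^-$. ∎

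In both constructions below, the mass that action $(j,g)$ gives to $(A,B)$ in instance $k$ is $W_k(A,B)$ times a factor. This factor does not depend on $k$, and it depends on $(A,B)$ only through $\mathbf 1\{j\in A\}$ and $\mathbf 1\{j\in B\}$. Pairs of weight zero are omitted, and all other masses are independent of $k$. By homogeneity and Lemma 5, **the $K$ instances have the same order-$r$ table**. A rule therefore chooses the same design $\nu$ for all of them. We examine an instance $k$ with $\nu_k\le1/K$.

**Lower bound in Theorem 1.** Since prices are at least $1$, we may assume $r\le\sqrt K/2$. Let $\alpha^\pm$ be the pair from Lemma 2(b), so that $u\le8r^2$. Let $\beta^\pm=\delta_0$, and drop $B$ from the notation.

Use the graph $S\to X\to Y\leftarrow V$, with $X\in\{-1,1\}$ and
$$\mathbb P(X=x\mid s)=\tfrac12+2\mathcal Ex,\qquad\mathbb P(X=x\mid s')=\tfrac12-2\mathcal Ex.$$
Then $d_j=8\mathcal Ex\,p_j$ for any mechanisms at $V$. So the instance is blind and nontrivial, and $\Phi^F=64\mathcal E^2\Phi^Y$. It suffices to treat $\Phi^Y$.

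Put $a=1/(4u)$. In instance $k$, let
$$P_j(V=A)=aW_k(A)\big(\mathbf 1\{j\in A\}+1/K\big).$$
These masses sum to $a(1+u/K)\le1/2$. Put the remainder on an extra value $\circ$.

Let $\pi=a\alpha^+(0)\ge c/r^2$. The value $V=\{k\}$ has probability at least $\pi$ under arm $k$, and at most $2\pi/K$ under $\nu$. Cauchy–Schwarz over $x$ gives $\Phi^Y_k(\nu)\ge K\pi/2$.

Compare this with the balanced design that puts half its mass on arm $k$ and spreads the other half uniformly. Let $\bar P$ be its law of $V$. Its variance for arm $j$ is $\sum_vP_j(v)^2/\bar P(v)$, which we split into two parts.

- At $\circ$, and at sets with $k\in A$ or $j\notin A$, we have $\bar P\ge P_j/2$. These values contribute at most $2$.
- At the remaining sets, $P_j\le2aW^-$ and $\bar P\ge aW^-|A|/(2K)$. They contribute at most $8a\sum_{A\ni j}W^-(A)K/|A|=8au=2$.

Hence $\Phi_*^Y\le4$, and the rule loses a factor of at least $K\pi/8\ge cK/r^2$. ∎

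**Lower bound in (2).** Suppose that $\beta^-(0)=0$ and that $\beta^\pm$ are supported on $\{0\}\cup\{h,\dots,K\}$ for some $h\ge1$. Put
$$\kappa=u\bar m/h\ge1,\qquad a=\mathcal E/\sqrt\kappa,\qquad b=K/(8u\bar m).$$
Use the graph $S\to V\to Y$. In instance $k$, let
$$\begin{aligned}p_{j,s'}(A,B)&=W_k(A,B)\big(b\,\mathbf 1\{j\in B\}+a/K\big),\\p_{j,s}(A,B)&=p_{j,s'}(A,B)+aW_k(A,B)\mathbf 1\{j\in A\}.\end{aligned}$$
By Lemma 5, each has total mass at most $1/8+2a\le3/16$. Add a value $\bullet$ with $p_{j,s'}(\bullet)=1/4$ and $p_{j,s}(\bullet)=1/4+4\mathcal E$. Put the remaining mass, which exceeds $1/4$, on a value $\circ$. The instance is nontrivial because $d_j(\bullet)=4\mathcal E$.

At the value $(\{k\},\emptyset)$ we have $W_k=\alpha^+(0)\beta^+(0)$, $d_k=aW_k$ and $p_\nu\le2aW_k/K$. Therefore
$$\Phi^F_k(\nu)\ge Ka\,\alpha^+(0)\beta^+(0)/2.$$

Now let $\nu'$ put half its mass on the action $(k,s)$ and spread the other half uniformly. For any $j$, split $\Phi^F_j(\nu')$ into three parts.

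- The values $\bullet$ and $\circ$ contribute at most $4(4\mathcal E)^2+4(4\mathcal E+a)^2\le164\mathcal E^2$.
- If $B\ne\emptyset$, then $p_{\nu'}\ge W_kbh/(2K)=W_k/(16\kappa)$. These values contribute at most $16\kappa a^2W_k\{j\in A\}=16\mathcal E^2$.
- If $B=\emptyset$, then $k\in A$ because $\beta^-(0)=0$, so $p_{\nu'}\ge aW_k/2$. These values have total weight $\beta^+(0)$ and contribute at most $2a\beta^+(0)$.

Thus $\Phi^F_*\le2a\beta^+(0)+180\mathcal E^2$, and
$$\Pi_F\ge\frac{K\alpha^+(0)}{4+360\,\mathcal E\sqrt\kappa/\beta^+(0)}.\tag{4}$$

If $r\le\sqrt K/2$, take both pairs from Lemma 2(b). Then $\alpha^+(0),\beta^+(0)\ge c$ and $\kappa\le Cr^2$. So (4) is at least $cK/(1+r\mathcal E)$, which suffices.

If $r>\sqrt K/2$, take $\alpha^\pm=\delta_0$, so that $u=K$. Take $\beta^\pm$ from Lemma 2(a) with $L=K$, and put $h=1$. Since $\bar m\ge1$,
$$\frac{\mathcal E\sqrt\kappa}{\beta^+(0)}\le\frac{\mathcal E\sqrt K\,\bar m}{\beta^+(0)}\le2r\mathcal E\,e^{r^2/(2K)+C\xi}=\frac{2Ke^{C\xi}}H.$$
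Substituting into (4) completes the proof of (2). ∎

**The two consequences in Theorem 2.** If $r\le\sqrt K$, then $\xi\le3$ and $H=\Theta(K/(r\mathcal E))$ with $H\ge1$. This gives the first statement. For the second, put $\ell=\log(K/\mathcal E^2)$, so that $\ell\to\infty$ and $\ell=o(K)$. Then
$$\log H=(1-\vartheta^2+o(1))\,\ell/2,\qquad\xi=O(\sqrt\ell+\ell^2/K)=o(\ell),$$
and the claim follows from (2). ∎

### A.5 Proof of Theorem 3

The feasible designs form a compact convex set. For each action, choose a feasible design giving it the largest possible mass. The average of these $2K$ designs is coordinatewise at least $\nu/(2K)$ for every feasible $\nu$. This proves the upper bound.

For the lower bound, assume $n=K-r-1\ge1$. Make $r+1$ arms free, give the other $n$ arms cost $1$, and bound the average cost by $\eta\in(0,1)$. Use the graph $S\to X\to Y\leftarrow V$ and the mechanism for $X$ from Section A.4. It again suffices to treat $\Phi^Y$.

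For each costly arm $k$, define instance $k$ as follows. The values of $V$ are $\circ$ and the pairs $(i,B)$, where $i$ is a costly arm and $B$ is a set of free arms. The size of $B$ must be even if $i=k$ and odd otherwise. With $a=1/(4n2^r)$, set
$$P_j(i,B)=a\big(\mathbf 1\{j=i\text{ or }j\in B\}+\eta^2\big),$$
and put the remaining mass, at least $1/2$, on $\circ$.

Any set of at most $r$ arms omits a free arm. Toggling that arm in $B$ changes the parity and preserves the probabilities under all arms in the set. Hence the $n$ instances have the same table.

A rule gives some costly arm $k$ mass at most $\eta/n$. In instance $k$, the value $(k,\emptyset)$ then forces $\Phi^Y\ge a/(\eta/n+\eta^2)$. Compare this with the balanced design that gives mass $\eta$ to arm $k$ and spreads the rest over the free arms. Every other value of $V$ then has probability at least $a(1-\eta)/K$, so $\Phi^Y_*\le a/\eta+O(1)$ as $\eta\to0$ with $K$ fixed. The ratio of these bounds tends to $n$. ∎

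### A.6 Proof of Theorem 4

Use the instances from the lower bound of Theorem 1. Choose $k$ whose limiting frequency, when all $|\zeta_j|>\mathcal E$, is at most $1/K$. In instance $k$, let $Y$ be Bernoulli with one of the mean functions
$$\theta_0(x,v)=\frac12+x\,\frac{\mathcal E+2\Delta}{8\mathcal E},\qquad\theta_1(x,v)=\theta_0(x,v)-xt\,\mathbf 1\{v=\{k\}\},$$
where $t=3\Delta/\big(8\mathcal EP_k(\{k\})\big)\le3\Delta/(8\mathcal E\pi)$. For small $\Delta$, all means lie in $[1/4,3/4]$.

Under $\theta_0$, every arm has $\zeta_j=\mathcal E+2\Delta$. Under $\theta_1$,
$$\zeta_k=\mathcal E-\Delta,\qquad\zeta_j=\mathcal E+2\Delta-\frac{3\Delta}{K+1}\ge\mathcal E+\Delta\quad(j\ne k).$$
The correct answers are therefore "no fair arm" and $k$.

The two laws differ only when $V=\{k\}$, and each such observation contributes Kullback–Leibler divergence at most $16t^2/3$. Under $\theta_0$, the expected number of these observations is at most $(2\pi/K+o(1))T$. By the chain rule, for large $T$ the laws of the whole history satisfy
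$$\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_1)\le\frac{2T\Delta^2}{K\pi\mathcal E^2}\le C\,\frac{r^2T\Delta^2}{K\mathcal E^2}.$$
The Bretagnolle–Huber inequality (Lattimore and Szepesvári, 2020, Theorem 14.2) states that $\mathbb P_0(E)+\mathbb P_1(E^c)\ge\frac12e^{-\mathrm{KL}(\mathbb P_0\|\mathbb P_1)}$ for every event $E$. Taking $E$ to be the event that the algorithm returns an arm proves the first statement.

Finally, $\Phi^F_*=64\mathcal E^2\Phi_*^Y\le256\mathcal E^2$ in this instance. Every arm is classified correctly when $\max_j|\hat\zeta_j-\zeta_j|<\Delta$, so (1) gives the second statement. ∎
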